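# AN EXACT TURNPIKE CONDITION FOR OPTIMAL SAVING: GENERAL RISKS AND BOUNDED ELASTICITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior optimal plans from different endowments are compared in a concave one-good economy whose risks need not be independent, stationary or Markov. The share of capital is at most $\alpha<1$, the elasticity of substitution is at most $\sigma$ (where $\sigma\ge1$), relative risk aversion lies between $1/\sigma$ and $\gamma$, and the shadow value of consumption decays no faster than $\beta^t$. The plans are shown to converge together almost surely, at an explicit geometric rate, whenever
$$\gamma\sigma<\frac{(1-\alpha\sqrt\beta)^2}{\alpha(1-\sqrt\beta)^2}.$$
For $\gamma\sigma>1$ neither the rate nor the bound can be improved. Beyond the bound, shocks governed by a finite ergodic Markov chain can produce several stochastic steady states. With Cobb–Douglas production and isoelastic utility, the weak form of the inequality with $\sigma=1$ is necessary and sufficient for convergence under all productivity processes bounded above and away from zero.

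## I. INTRODUCTION

This paper determines when, and how fast, optimal saving in a one-good economy with bounded elasticities must forget the initial endowment, if no restriction is placed on the dependence between risks at different dates. Foldes (1978) showed that the martingale conditions which characterise an optimum hold at this level of generality. It is natural to ask the same of the other main result of the theory, the theorem of Brock and Mirman (1972) that the long run is independent of the starting point. We find that such independence holds up to an exact limit and can fail beyond it.

The model is that of Foldes, in which the production function and the utility function are both random processes adapted to the planner's information. Interior optima are assumed to exist, and the economy is further restricted by four numbers. The share of capital in output is at most $\alpha<1$. The elasticity of substitution in production is at most $\sigma$, where $\sigma\ge1$. Relative risk aversion lies between $1/\sigma$ and $\gamma$. Finally, consumption valued at its marginal utility decays no faster than $\beta^t$; in the usual bounded models $\beta$ is the discount factor.

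For $\Gamma\ge1$ let $\lambda=\lambda(\Gamma)$ be the root in $[\alpha,\beta^{-1/2})$ of
$$\frac{\lambda}{(1-\lambda\sqrt\beta)^2}=\Gamma\,\frac{\alpha}{(1-\alpha\sqrt\beta)^2}. \tag{1}$$
This root increases continuously with $\Gamma$, and equals one at
$$\Gamma^*=\frac{(1-\alpha\sqrt\beta)^2}{\alpha(1-\sqrt\beta)^2}. \tag{2}$$
The main result is that the logarithmic gap $g_t$ between the outputs of two optimal plans satisfies $\limsup g_t^{1/t}\le\lambda(\gamma\sigma)$ almost surely, and that this is best possible in the following sense. If $1<\gamma\sigma\le\Gamma^*$, there are economies in the class which converge at rates arbitrarily near $\lambda(\gamma\sigma)$ or more slowly. If $\gamma\sigma>\Gamma^*$, there are economies in the class which have several invariant distributions, the endowment deciding between them. The shocks in these economies are governed by a finite, irreducible, aperiodic Markov chain.

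In particular, let output be $A_tK^\alpha$ and let relative risk aversion be a constant $\gamma$. Then optimal plans converge together, for every productivity process bounded above and away from zero, if and only if $\gamma\le\Gamma^*$. With $\alpha=1/3$ and $\beta=0.3$, so that a period is about a generation, the critical risk aversion is about $9.8$.

The economic reason for the limit is as follows. The planner weights future events by their shadow prices as well as their probabilities. A slump which is very rare but very severe can therefore carry substantial weight. If nearly all output would be saved during the slump, its prospect acts on present decisions like a direct, logarithmic utility of wealth. The rich then save a larger fraction of output than the poor, and this can outweigh diminishing returns. The theorems show that no risk can do more to delay convergence than a slump of this kind. In the worst case the slump has a negligible probability but a shadow probability of $1-\sqrt\beta$ per period.[^1]

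Earlier work is of three kinds. First, the stability theorem of Brock and Mirman for independent, identically distributed shocks was extended to Markov shocks, under monotonicity conditions, by Donaldson and Mehra (1983) and Hopenhayn and Prescott (1992). Foss, Shneer, Thomas and Worrall (2018) dispense with monotonicity of the shocks. Their general theorem requires a splitting condition, which fails in our unstable examples. Secondly, Majumdar and Zilcha (1987) and Joshi (1997) study turnpike properties of non-stationary one-good models by value-loss arguments; see the survey by Olson and Roy (2006). Our examples show that uniform concavity and bounded shocks cannot by themselves ensure almost sure convergence. Thirdly, sufficient conditions which balance curvature against discounting were given for many-good models by Cass and Shell (1976) and Rockafellar (1976), and under uncertainty by Brock and Majumdar (1978).

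From this last group, and from the martingale treatment of value losses by Föllmer and Majumdar (1978), we take the idea of following a product of price and quantity differences. The form given to that product here, the resulting rate (1), and its exactness appear to be new. That a direct utility of wealth can create several steady states is due to Kurz (1968).

Section II describes the model. Section III compares two optima and arrives at a supermartingale inequality (Theorem 1), from which Section IV derives the rate of convergence (Theorem 2). Section V shows that the rate is exact (Theorem 3) and settles the Cobb–Douglas case (Theorem 4). The boundary case $\gamma\sigma=\Gamma^*$ is decided only in that last theorem.

[^1]: Under certainty, if the elasticities at the steady state are $\alpha,\sigma,\gamma$, the familiar local rate is the root in $(0,1)$ of $\lambda/[(1-\lambda)(1-\beta\lambda)]=\gamma\sigma\alpha/[(1-\alpha)(1-\beta\alpha)]$. Equation (1) is this formula with the coefficients $1$ and $\beta$ both replaced by $\sqrt\beta$.

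## II. THE MODEL

Let $(\Omega,\mathcal A,P)$ be a probability space with an increasing family of $\sigma$-algebras $\mathcal A_t$, $t=0,1,\dots$, where $\mathcal A_0$ is trivial. Conditional expectation given $\mathcal A_t$ is written $E^t$. Relations between random variables hold almost surely (a.s.). Primes never denote derivatives.

The production function $F_t(K)=F(K;\omega,t)$, $t\ge1$, and the utility function $U_t(C)=U(C;\omega,t)$, $t\ge0$, are $\mathcal A_t$-measurable for each value of the argument. Both are continuous on $[0,\infty)$ and strictly concave, with positive derivatives $f_t$ and $u_t$ on $(0,\infty)$. We require $F_t(0)\ge0$ and allow $U_t(0)=-\infty$. A *plan* from the endowment $W>0$ consists of non-negative adapted processes of output, capital and consumption such that
$$x_0=W,\qquad k_t+c_t=x_t,\qquad x_{t+1}=F_{t+1}(k_t). \tag{3}$$
Its *welfare* is $E\sum_tU_t(c_t)$. As in Foldes (1978), the positive terms are assumed to have a finite expected sum for every plan, and welfare is assumed to have a finite supremum.

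Along a given plan we abbreviate $u_t=u_t(c_t)$ and $f_{t+1}=f_{t+1}(k_t)$. The shadow prices $u_tf_1\cdots f_t$ form a martingale exactly when
$$u_t=E^t\{u_{t+1}f_{t+1}\}\qquad\text{for all }t, \tag{4}$$
and the transversality condition is
$$E\{k_Tu_T\}\to0\qquad\text{as }T\to\infty. \tag{5}$$
A strictly positive plan with finite welfare which satisfies (4) and (5) will be called a *regular optimum*. By Theorem 2 of Foldes (1978) and its proof, every such plan is optimal. Conversely, an optimal plan is a regular optimum if $u_t(0)=f_t(0)=\infty$ for all dates and welfare stays finite when its consumption is reduced in some fixed proportion. The optimum from a given endowment is unique by strict concavity.

Our examples have isoelastic utility,
$$U_t(C)=\beta^t\,C^{1-\gamma}/(1-\gamma)\qquad(\beta^t\log C\ \text{ if }\gamma=1), \tag{6}$$
and $f_t(0)=\infty$. In each of them feasible output is bounded, and a small constant capital stock keeps consumption away from zero. A regular optimum then exists for every $W$. Indeed, the capital plans form a closed, bounded, convex subset of the Hilbert space with squared norm $E\sum\beta^tk_t^2$. Welfare is concave, and upper semi-continuous by Fatou's lemma, so it attains its maximum on this weakly compact set. The converse just quoted applies to the maximiser.

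Returning to the general model, fix $0<W<W'$ and *suppose that a regular optimum exists for every endowment in $[W,W']$*. Unprimed symbols refer to the optimum from $W$ and primed symbols to that from $W'$. We say that the *turnpike property* holds if $x'_t/x_t\to1$ a.s. The following ordering is well known in Markov models.

**Lemma 1.** *For every $t$ we have $x_t<x'_t$, $k_t<k'_t$ and $c_t<c'_t$.*

*Proof.* Put $J_t=(u_t-u'_t)(k'_t-k_t)$. By (4), $J_t=E^tY$, where
$$Y=(u_{t+1}f_{t+1}-u'_{t+1}f'_{t+1})(k'_t-k_t).$$
Concavity of $F_{t+1}$ and $U_{t+1}$ gives
$$Y\ge(u_{t+1}-u'_{t+1})(x'_{t+1}-x_{t+1})\ge J_{t+1},$$
the first inequality being strict where $k_t\ne k'_t$. Hence the negative parts satisfy $EJ_t^-\le EJ_T^-\le E\{u_Tk_T+u'_Tk'_T\}$ for $T>t$. By (5), $J_t\ge0$ for all $t$, and therefore $J_t>0$ where $k_t\ne k'_t$. On that event $k'_t-k_t$, $c'_t-c_t$ and $x'_t-x_t$ all have the same strict sign.

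It follows that equal outputs at any date imply equal capital and consumption at that date. Where $k_t=k'_t$ we thus have $c_{t+1}=c'_{t+1}$, then $c_t=c'_t$ by (4), and so $x_t=x'_t$. Consequently $x_t<x'_t$ implies $k_t<k'_t$, $c_t<c'_t$ and $x_{t+1}<x'_{t+1}$. Induction completes the proof. ∎

Now let $0<\alpha<1$, $0<\beta<1$, $\sigma\ge1$ and $\gamma\ge1/\sigma$ be constants. The following assumptions are needed only between the two plans, that is, for $K\in[k_{t-1},k'_{t-1}]$ and $C\in[c_t,c'_t]$.

ASSUMPTION (i). For each $t$, $Kf_t(K)/F_t(K)\le\alpha$, and $f_t(K)[K/F_t(K)]^{1/\sigma}$ is non-increasing in $K$.

ASSUMPTION (ii). For each $t$, $C^{1/\sigma}u_t(C)$ is non-increasing and $C^\gamma u_t(C)$ is non-decreasing in $C$.

ASSUMPTION (iii). The variables $\mu_t=\min\{Cu_t(C):c_t\le C\le c'_t\}$ satisfy $\liminf\mu_t^{1/t}\ge\beta$ a.s.

For twice differentiable functions, the second part of (i) says that the elasticity of substitution between capital and labour is at most $\sigma$, and (ii) says that relative risk aversion lies in $[1/\sigma,\gamma]$. For the utility (6) with $\gamma\ge1$ we have $\mu_t\ge\beta^t(x'_t)^{1-\gamma}$, so (iii) holds whenever output is bounded or grows more slowly than every exponential.

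## III. COMPARISON OF TWO OPTIMA

Define the positive gaps
$$g_t=\log\frac{x'_t}{x_t},\qquad a_t=\log\frac{k'_t}{k_t},\qquad b_t=\log\frac{c'_t}{c_t},\qquad h_t=\log\frac{u_t}{u'_t}. \tag{7}$$
The date is omitted when all symbols refer to the same $t$. With $s'=k'/x'$, the budget equation reads
$$e^{-g}=s'e^{-a}+(1-s')e^{-b}. \tag{8}$$
Thus $g$ lies between $a$ and $b$, strictly so unless $a=b$. By convexity, $g\le s'a+(1-s')b$.

Throughout this section $w$ and $\gamma_0$ are constants with $0<w\le1$ and $w\le\gamma_0\le\gamma$ such that, between the plans and at all dates,
$$\frac{Kf_t(K)}{F_t(K)}\le\alpha,\qquad \varphi_t(K)=f_t(K)\Big[\frac K{F_t(K)}\Big]^w\ \text{is non-increasing},\qquad \gamma_0b_t\le h_t\le\gamma b_t. \tag{9}$$
We write $\Gamma=\gamma/w$. Since $K/F_t(K)$ is non-decreasing, Assumptions (i) and (ii) imply (9) with $\gamma_0=1/\sigma$ and any positive $w\le1/\sigma$. The first two parts of (9) give
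$$g_{t+1}\le\alpha a_t,\qquad \log(f_{t+1}/f'_{t+1})\ge w(a_t-g_{t+1}). \tag{10}$$

**Lemma 2.** *At every date, $h\ge wa$, $h\ge wg$ and $a\le\Gamma g$.*

*Proof.* Suppose that $h_t\ge\theta g_t$ for all $t$, where $0\le\theta\le w$. This is true for $\theta=0$. Put $\theta_1=w-\alpha(w-\theta)$. By (10),
$$\log\frac{u_{t+1}f_{t+1}}{u'_{t+1}f'_{t+1}}\ge wa_t-(w-\theta)g_{t+1}\ge\theta_1a_t,$$
so that $h_t\ge\theta_1a_t$ by (4). Also $h_t\ge\theta_1b_t$ by (9), and hence $h_t\ge\theta_1g_t$. On repeating the argument the constants tend to $w$, which proves the first two assertions. The third is trivial if $a\le g$. If $a>g$, then $b<g$ and $wa\le h\le\gamma b<\gamma g$. ∎

For the rest of the section suppose that $w<\gamma_0$, so that $\Gamma>1$. We work with the non-negative variables
$$\begin{aligned}G&=(x')^{1-w}\,[u\,x^w-u'(x')^w]=u'x'(e^{h-wg}-1),\\ D&=(k')^{1-w}\,[u\,k^w-u'(k')^w]=u'k'(e^{h-wa}-1).\end{aligned} \tag{11}$$
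When $w=1$ they are the differences between the shadow values of output, and of capital, on the two plans. Three facts about them are required.

*First, $G$ controls the gap.* By (8), (9) and Lemma 2,
$$h-wg\ge s'(h-wa)+(1-s')(h-wb)\ge(1-s')(1-w/\gamma_0)\,h .$$
Since $h\ge wg$, we obtain
$$G\ge\zeta\,c'u'g,\qquad\text{where }\zeta=w(1-w/\gamma_0)>0. \tag{12}$$

*Secondly, $D$ controls the next value of $G$.* Write $\varphi=\varphi_{t+1}$. The martingale condition (4) says that $u_tk_t^w=E^t\{\varphi(k_t)u_{t+1}x_{t+1}^w\}$, and likewise for the primed plan. As $\varphi(k'_t)\le\varphi(k_t)$, subtraction gives
$$D_t\ge E^t\big\{\varphi(k_t)\,(k'_t/x'_{t+1})^{1-w}\,G_{t+1}\big\}.$$
For $K\in[k_t,k'_t]$ the share of capital equals $\varphi(K)[K/F_{t+1}(K)]^{1-w}$, which is at most $\varphi(k_t)(k'_t/x'_{t+1})^{1-w}$. The ratio $g_{t+1}/a_t$ is the average of this share with respect to $\log K$. Therefore
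$$a_tD_t\ge E^t\{g_{t+1}G_{t+1}\}. \tag{13}$$

*Thirdly, $D/G$ is small when the gap in capital is large relative to the gap in output.* Put $\eta=a/g\le\Gamma$. Concavity of the $w$-th power, (8) and $h\ge wb$ give
$$e^{-wg}\ge s'e^{-wa}+(1-s')e^{-h},$$
which is equivalent to $D\le G$. This will suffice when $\eta\le1$.

Suppose that $\eta>1$, so that $0<b<g<a\le\Gamma b$. Let
$$L(z)=\log\frac{\sinh(z/2)}{z/2},\qquad L(0)=0.$$
This function is increasing and convex on $[0,\infty)$, its second derivative being $z^{-2}-[2\sinh(z/2)]^{-2}>0$. Solving (8) for $s'$, we find
$$\begin{aligned}\frac DG&=\frac{1-e^{-(g-b)}}{1-e^{-(a-b)}}\cdot\frac{e^{h-wa}-1}{e^{h-wg}-1}\\&=\frac{g-b}{a-b}\cdot\frac{h-wa}{h-wg}\,\exp\Big\{\tfrac12(1-w)(a-g)+L(g-b)-L(a-b)+L(h-wa)-L(h-wg)\Big\}.\end{aligned}$$
Here $L(h-wa)\le L(h-wg)$, and convexity gives $L(a-b)-L(g-b)\ge L(a-g)$. The fraction $(h-wa)/(h-wg)$ increases with $h$, and $h\le\gamma b$. The product of the two fractions is therefore at most
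$$\frac{(g-b)(\Gamma b-a)}{(a-b)(\Gamma b-g)}=1-\frac{(\Gamma-1)(a-g)}{\Gamma a+g-\Gamma b-ag/b}.$$
The last denominator is positive, and $\Gamma b+ag/b\ge2\sqrt{\Gamma ag}$. So this expression does not exceed
$$\chi(\eta)=1-\frac{(\Gamma-1)(\eta-1)}{(\sqrt{\Gamma\eta}-1)^2}=\Big(\frac{\sqrt\Gamma-\sqrt\eta}{\sqrt{\Gamma\eta}-1}\Big)^2 .$$
We have shown that
$$D/G\le\chi(\eta)\,\exp\{(1-w)a-L((\eta-1)g)\}\qquad\text{when }\eta>1. \tag{14}$$

It remains to combine $G$ with a suitable power of $g$. The function $\chi$ decreases from $1$ to $0$ on $[1,\Gamma]$, so there is a unique $\bar\eta\in(1,\Gamma)$ with $\chi(\bar\eta)=\alpha^2\beta\bar\eta$, that is,
$$\sqrt\Gamma-\sqrt{\bar\eta}=\alpha\sqrt\beta\,\sqrt{\bar\eta}\,\big(\sqrt{\Gamma\bar\eta}-1\big). \tag{15}$$
Rearranged, this reads $\sqrt\Gamma(1-\alpha\bar\eta\sqrt\beta)=\sqrt{\bar\eta}(1-\alpha\sqrt\beta)$, so $\alpha\bar\eta=\lambda(\Gamma)$. Next,
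$$-\frac{d\log\chi}{d\log\eta}=\frac{\Gamma-1}{\Gamma+1-\sqrt\Gamma\,(\sqrt\eta+1/\sqrt\eta)}$$
exceeds one and is strictly increasing on $[1,\Gamma)$. Let $n>1$ be its value at $\bar\eta$. Then $\bar\eta$ is the only point of $[1,\Gamma]$ at which $\eta^n\chi(\eta)$ is greatest. Consequently the function
$$\psi(g)=\max_{1\le\eta\le\Gamma}\frac{\eta^n\chi(\eta)\,e^{-L((\eta-1)g)}}{\bar\eta^n\chi(\bar\eta)}$$
is non-increasing, and $\psi(g)<1$ for every $g>0$.

Put $N_t=G_tg_t^n$. By (10) and (13),
$$E^tN_{t+1}\le(\alpha a_t)^{n-1}a_tD_t=\alpha^{n-1}\eta_t^n\,(D_t/G_t)\,N_t .$$
Moreover
$$\eta^nD/G\le\bar\eta^n\chi(\bar\eta)\,\psi(g)\,e^{(1-w)a}.$$
For $\eta>1$ this follows from (14). For $\eta\le1$ the left side is at most one, while the right side is at least one, as is seen by taking $\eta=1$ in the definition of $\psi$. Finally, $\alpha^{n-1}\bar\eta^n\chi(\bar\eta)=\beta(\alpha\bar\eta)^{n+1}$. Together with (12), these relations prove the following.

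**Theorem 1.** *Suppose that (9) holds with $w<\gamma_0$, and let $\lambda=\lambda(\gamma/w)$ and $p=n+1$. Then $N_t\ge\zeta\,c'_tu'_t\,g_t^p$ and*
$$E^tN_{t+1}\le\beta\lambda^p\,\psi(g_t)\,e^{(1-w)a_t}\,N_t\qquad\text{for all }t. \tag{16}$$
*In particular, if $w=1$ the process $(\beta\lambda^p)^{-t}N_t$ is a positive supermartingale.*

## IV. RATE OF CONVERGENCE

The exponential factor in (16) can be removed by passing from one endowment to the other in small steps.

**Theorem 2.** *Suppose that a regular optimum exists for every endowment in $[W,W']$ and that Assumptions (i), (ii) and (iii) hold. Then*
$$\limsup_{t\to\infty}g_t^{1/t}\le\lambda(\gamma\sigma)\qquad\text{a.s.},$$
*and the same is true of $a_t$. If $\gamma\sigma<\Gamma^*$, the ratios $x'_t/x_t$ and $k'_t/k_t$ therefore tend to one a.s. at a geometric rate.*

*Proof.* [1] Take $\gamma_0=1/\sigma$ and $0<w<1/\sigma$, and let $\Gamma,\lambda,n,p$ be as in Section III. For a positive integer $m$, consider the optima from the endowments $W_i=We^{ig_0/m}$, $i=0,\dots,m$. By Lemma 1 they are ordered and lie between the two given plans, so (9) holds for each adjacent pair. Mark the variables of the pair $(W_{i-1},W_i)$ with the superscript $(i)$.

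Lemma 2 and (10) give $a^{(i)}_j\le\Gamma^{j+1}g_0/m$. Iterating (16), we get
$$\zeta\,E\{\mu_t\,(g_t^{(i)})^p\}\le EN_t^{(i)}\le(\beta\lambda^p)^t\exp\{t\Gamma^tg_0/m\}\,G_0^{(i)}\,(g_0/m)^n .$$

[2] In the formula (11) for $G_0^{(i)}$, the factor $W_i^{1-w}$ is at most $(W')^{1-w}$, and the terms in square brackets are non-negative and telescope. Hence $\sum_iG_0^{(i)}\le G_0$. Also $g_t=\sum_ig_t^{(i)}$, so that $g_t^p\le m^n\sum_i(g_t^{(i)})^p$. Summing over $i$ and letting $m\to\infty$ with $t$ fixed, we obtain
$$\zeta\,E\{\mu_t\,g_t^p\}\le(\beta\lambda^p)^tN_0. \tag{17}$$

[3] By (17) the series $\sum_{t\ge1}t^{-2}(\beta\lambda^p)^{-t}\mu_tg_t^p$ has finite expectation, so its terms tend to zero a.s. Assumption (iii) now gives $\limsup g_t^{1/t}\le\lambda(\gamma/w)$. The same holds for $a_t$, since $a_t\le\Gamma g_t$. It remains to let $w$ increase to $1/\sigma$ along a sequence. ∎

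The theorem covers durable capital. For example, let $F_t(K)=A_tK^{1/3}+0.9K$, where $(A_t)$ is any adapted process with values in $[\frac12,1]$, and let utility be (6) with $\beta=0.96$. If the endowments do not exceed the greatest sustainable stock $10^{3/2}$, neither does output. The share of capital in gross output is then below $0.965$. The elasticity of substitution, which for this function is three times the share, is below $2.9$. With $\alpha=0.965$ we have $\Gamma^*>7.5$. Geometric convergence therefore holds for $1\le\gamma\le2.5$, whatever the law of $(A_t)$ and whatever the planner learns about it in advance.

## V. RARE SLUMPS

We now show that Theorem 2 cannot be improved. The method is to construct one optimal plan explicitly and to estimate the behaviour of its neighbours.

**Theorem 3.** *Let $\alpha,\beta\in(0,1)$, $\sigma\ge1$, $\gamma\sigma>1$ and $\gamma\ne1$.[^2] Let $0<\ell<\lambda(\gamma\sigma)$, $\ell\neq1$. There is an economy with utility (6), whose production function is determined by the current state $Z_t$ of a finite, irreducible, aperiodic Markov chain, and there is an endowment $W'$, such that for every $W\in(0,W')$ the hypotheses of Theorem 2 hold and*
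$$E\{1/g_t\}\le\mathrm{const}\cdot(1+\ell^{-t})\qquad\text{for all }t. \tag{18}$$
*If $\sigma=1$, the production function has the form $A(Z_t)K^\alpha$. Moreover:*

*(a) If $\ell<1$, then $\liminf g_t^{1/t}\ge\ell$ a.s.*

*(b) If $\ell>1$, a choice which is possible whenever $\gamma\sigma>\Gamma^*$, then $\limsup g_t>0$ a.s. The optimal process $(x_t,Z_t)$ then has two mutually singular invariant distributions under which output is bounded above and away from zero. If $\sigma=1$ it has three.*

[^2]: If $\gamma=1<\sigma$, apply the theorem with a slightly smaller risk aversion. The resulting economy satisfies Assumption (ii) with $\gamma=1$, and $\lambda$ is continuous, so Theorem 2 is exact in this case also.

*Proof.* Put $w=1/\sigma$, $\Gamma=\gamma\sigma$ and $s=\alpha\sqrt\beta$, and define $\bar\eta$ by (15).

[1] *The economy.* If $\sigma=1$, let $\Phi(K)=K^\alpha$. If $\sigma>1$, let
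$$\Phi(K)=(\alpha K^{1-w}+1-\alpha)^{1/(1-w)}\quad(K\le1),\qquad\Phi(K)=K^\alpha\quad(K\ge1).$$
In both cases $\Phi$ is strictly concave and satisfies Assumption (i) everywhere. Its slope is infinite at $0$ and equals $\alpha$ at $1$, and $K^\alpha\le\Phi(K)\le\max(1,K^\alpha)$. The corresponding function $\varphi$ of (9) is constant for $K\le1$, and for all $K$ if $\sigma=1$.

Let $r$ be a large integer with $1-1/r>\alpha$, and put $\varepsilon=1/r!$. The chain has states $0,1,\dots,r+1$, starts at $0$, and generates the planner's information. States $0$ and $r+1$ are called *normal* and the others form the *slump*. From a normal state the chain moves to $0$ with probability $1-\varepsilon$ and to $1$ with probability $\varepsilon$. From a slump state $i$ it moves to $i+1$. The chain is irreducible and aperiodic; denote its transition probabilities by $P_{ij}$.

In the normal states put $s_i=s$ and $v_i=1$. In the slump put
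$$v_1=\frac{\beta^{-1/2}-1+\varepsilon}{\varepsilon},\qquad s_i=1-\frac1r,\quad v_{i+1}=\frac{s_iv_i}{\alpha\beta}\quad(1\le i<r),\qquad s_r=\frac{\alpha\beta}{v_r}.$$
Since $v_r\ge v_1>1$, every $s_i$ lies in $(0,1)$. By construction,
$$s_iv_i=\alpha\beta\sum_jP_{ij}v_j\qquad\text{for all }i. \tag{19}$$
Define $X_i$ by $X_i^{1-\gamma}(1-s_i)^{-\gamma}=v_i$, and let $K_i=s_iX_i$.[^3] All states $i$ which can immediately precede a given state $j$ have the same $K_i$. We may therefore define the production function in state $j$ as
$$F(K;j)=X_j\,\Phi(K/K_i).$$

Take $W'=X_0$. The plan with output $X_i$ and capital $K_i$ whenever $Z_t=i$ is feasible; call it the *reference plan*. Along it the marginal product on a transition from $i$ to $j$ is $\alpha X_j/K_i$, so (4) reduces to (19). The plan takes finitely many values, so welfare is finite and (5) holds. It is thus the regular optimum from $W'$.

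[^3]: The name 'slump' fits the case $\gamma>1$, in which a high shadow value $v_i$ goes with low consumption. The algebra is the same for $\gamma<1$.

[2] *The other optima.* By Section II there is a unique regular optimum from each initial state $i$ and endowment $x>0$. Let $k(x,i)$ be its initial capital. The continuation of a regular optimum after any finite history of positive probability is again a regular optimum, so $k_t=k(x_t,Z_t)$. By Lemma 1 both $k(x,i)$ and $x-k(x,i)$ increase with $x$, and both are therefore continuous.

Along each optimum, output is bounded above. It is also bounded away from zero. If $\sigma>1$ this follows from $\Phi(0)>0$. If $\sigma=1$, then $\gamma>1$ and (4) gives
$$k_tc_t^{-\gamma}=\alpha\beta\,E^t\{x_{t+1}c_{t+1}^{-\gamma}\}\ge\alpha\beta\,E^tx_{t+1}^{1-\gamma}\ge\mathrm{const}\cdot k_t^{\alpha(1-\gamma)}.$$
Thus $c_t\le\mathrm{const}\cdot k_t^\theta$ with $\theta=\alpha+(1-\alpha)/\gamma\in(\alpha,1)$. Since $k_t$ is bounded, $x_t\le\mathrm{const}\cdot k_t^\theta$. Hence $x_{t+1}\ge\mathrm{const}\cdot x_t^{\alpha/\theta}$, and the lower bound follows because $\alpha/\theta<1$.

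Consumption is a positive increasing function of output in each state, so it too stays in a compact subset of $(0,\infty)$. This gives Assumption (iii), and all the hypotheses of Theorem 2 hold.

[3] *First-order relations.* Fix $r$ and a state $i$, and let $x\to X_i$, from below if $\sigma>1$ and from either side if $\sigma=1$. Define $g,a,b$ by (7), with the reference plan in the role of the primed plan. These three numbers have the same sign, and (8) holds with $s'=s_i$. It follows that $a$ and $b$ are $O(|g|)$, and that
$$g=s_ia+(1-s_i)b+o(|g|). \tag{20}$$
The next gap in output is $g^+=-\log\Phi(e^{-a})=\alpha a+o(|g|)$, whichever state follows. Let $b_j$ be the next gap in consumption if state $j$ follows.

Since $\varphi$ is constant between the plans, dividing (4) for one plan by (4) for the other gives
$$e^{w(\Gamma b-a)}=\sum_jQ_{ij}\,e^{w(\Gamma b_j-g^+)},\qquad Q_{ij}=\frac{\alpha\beta P_{ij}v_j}{s_iv_i}.$$
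The *shadow probabilities* $Q_{ij}$ sum to one by (19). Hence
$$\Gamma b-a=\sum_jQ_{ij}(\Gamma b_j-g^+)+o(|g|). \tag{21}$$
Define the finite numbers
$$\xi_i=\limsup_{x\to X_i}\frac{\Gamma b}g,\qquad\eta_i=\liminf_{x\to X_i}\frac ag,\qquad M_i=1-\alpha+\alpha\sum_jQ_{ij}\xi_j .$$
Dividing (21) by $g$ yields $\Gamma b/g\le M_i\,a/g+o(1)$. Substitution in (20), first for $a/g$ and then for $b/g$, gives
$$\xi_i\le\frac{M_i}{s_i+(1-s_i)M_i/\Gamma},\qquad\eta_i\ge\frac1{s_i+(1-s_i)M_i/\Gamma}. \tag{22}$$

[4] *Estimates in the slump.* Suppose that the largest $\xi_i$ exceeded $\Gamma$. In that state we should have $M_i\le\xi_i$. As the first bound in (22) increases with $M_i$, this would give
$$\xi_i\le\frac{\xi_i}{s_i+(1-s_i)\xi_i/\Gamma}<\xi_i.$$
So $\xi_i\le\Gamma$ in every state. It follows that $M_i\le\Gamma$ and $\eta_i\ge1$ in every state.

For $1\le i<r$, (22) gives $\xi_i\le(1-\alpha+\alpha\xi_{i+1})/(1-1/r)$. Therefore
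$$\xi_1\le\frac{1-\alpha}{1-1/r-\alpha}+\Gamma\Big(\frac\alpha{1-1/r}\Big)^{r-1},$$
and the right side tends to one as $r\to\infty$.

[5] *Estimates in normal times.* The two normal states have the same future, so it is enough to consider state $0$. There $Q_{00}=(1-\varepsilon)\sqrt\beta$ and $Q_{01}=1-Q_{00}$. By [4],
$$M_0\le1-s+s\xi_0+o(1)\qquad\text{as }r\to\infty.$$
Write $M(\xi)=1-s+s\xi$ and $T(\xi)=M(\xi)/[s+(1-s)M(\xi)/\Gamma]$. By (22), every limit point $\xi$ of $\xi_0$ as $r\to\infty$ satisfies $\xi\le T(\xi)$.

Put $\bar\xi=\sqrt{\Gamma\bar\eta}$. Equation (15) says that $M(\bar\xi)=\sqrt{\Gamma/\bar\eta}$, and so
$$s+(1-s)M(\bar\xi)/\Gamma=s+(1-s)/\bar\xi=M(\bar\xi)/\bar\xi=1/\bar\eta .$$
In particular $T(\bar\xi)=\bar\xi$. Now $T$ is concave and $T(0)>0$, so $T(\xi)/\xi$ is strictly decreasing. Thus $\xi\le T(\xi)$ implies $\xi\le\bar\xi$. Hence $\limsup_rM_0\le M(\bar\xi)$, and (22) gives
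$$\liminf_{r\to\infty}\alpha\eta_0\ge\alpha\bar\eta=\lambda(\Gamma).$$

[6] *Proof of (18).* Choose $\ell_1$ with $\ell<\ell_1<\lambda(\Gamma)$. Put $H_i=1$ in the normal states and $H_i=(2\ell/\alpha)^{r+1-i}$ in the slump. Since $\varepsilon H_1=(2\ell/\alpha)^r/r!\to0$, we can fix $r$ so large that
$$\alpha\eta_0>\ell_1,\qquad1-\varepsilon+\varepsilon H_1\le\ell_1/\ell.$$
There is then a $\delta>0$ such that $0<|g_t|\le\delta$ implies
$$|g_{t+1}|\ge\ell_1|g_t|\ \text{ if }Z_t\text{ is normal},\qquad|g_{t+1}|\ge\tfrac12\alpha|g_t|\ \text{ otherwise}. \tag{23}$$
As in [3], negative gaps are considered only if $\sigma=1$.

Let $V_t=H_{Z_t}/|g_t|$. By (23), $E^tV_{t+1}\le V_t/\ell$ where $|g_t|\le\delta$. Where $|g_t|>\delta$, monotonicity of $k(\cdot,i)$ keeps $|g_{t+1}|$ above a positive constant. So $EV_{t+1}\le EV_t/\ell+\mathrm{const}$, which proves (18). If $\sigma=1$, the same bound holds for $E\{1/|g_t|\}$ from endowments above $X_0$.

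[7] *Conclusions.* If $\ell<1$, then $\sum_{t\ge1} t^{-2}\ell^t/g_t$ has finite expectation, and (a) follows. If $\ell>1$, then $E\{1/g_t\}$ is bounded. Fatou's lemma gives $\liminf1/g_t<\infty$ a.s., which is the first assertion of (b).

For the rest of (b), start from $W<X_0$ and average the laws of $(x_t,Z_t)$ over the first $m$ dates. By [2] these averages are carried by one compact set on which $0<x\le X_i$, and the transitions are continuous in $x$. They therefore have a weak limit point as $m\to\infty$, and it is an invariant distribution. The function $1/|\log(X_i/x)|$, taken as $+\infty$ at $x=X_i$, is lower semi-continuous. By (18) it has a finite integral under the limit, which is consequently carried by $\{x<X_i\}$.[^4] The reference plan supplies an invariant distribution carried by $\{x=X_i\}$. If $\sigma=1$, a start above $X_0$ supplies a third, carried by $\{x>X_i\}$. ∎

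[^4]: The use of a repelling invariant set to obtain further invariant distributions is a standard device in random dynamics; see for example Bedrossian, Blumenthal and Punshon-Smith (2025).

For the most familiar specification the answer is complete, including the boundary case.

**Theorem 4.** *Let $\alpha,\beta\in(0,1)$ and $\gamma>0$. Let $F_t(K)=A_tK^\alpha$ and let utility be (6). The turnpike property holds for all endowments, all information structures and all adapted processes $(A_t)$ bounded above and away from zero if, and only if,*
$$\gamma\le\frac{(1-\alpha\sqrt\beta)^2}{\alpha(1-\sqrt\beta)^2}.$$

*Proof of sufficiency.* Regular optima exist by Section II. If $\gamma\le1$, then (9) holds with $w=\gamma_0=\gamma$, so that $\Gamma=1$. Lemma 2 and (10) give $g_{t+1}\le\alpha g_t$.

If $1<\gamma\le\Gamma^*$, then (9) holds with $w=1$ and $\gamma_0=\gamma$, and $\lambda(\gamma)\le1$. Put $\hat N_t=\beta^{-t}N_t$. Theorem 1 gives $E^t\hat N_{t+1}\le\psi(g_t)\hat N_t$, whence
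$$E\sum_t[1-\psi(g_t)]\hat N_t\le N_0 .$$
Output is bounded, so $\hat N_t\ge\zeta(c'_t)^{1-\gamma}g_t^p\ge\mathrm{const}\cdot g_t^p$. Thus $[1-\psi(g_t)]g_t^p\to0$ a.s. This expression is a positive increasing function of $g_t$, so $g_t\to0$.

*Proof of necessity.* Note that $\Gamma^*>1$. If $\gamma>\Gamma^*$, apply Theorem 3(b) with $\sigma=1$. ∎

**Extension.** The Markov economies of Theorem 3 have very large shocks and are finely adjusted, and we do not claim that their several steady states survive perturbation. If non-stationary risks are admitted, however, and productivity need not be bounded away from zero, one and the same productivity process can make convergence fail for a whole interval of discount factors.

Take the economy of Theorem 3(b) with $\sigma=1$, and let $S(x)=F(k(x,0);0)$ be the next output when normal times continue. By (23) there are $W_1<X_0<W_2$ with $S(W_1)<W_1$ and $S(W_2)>W_2$.

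With the technology held fixed, $k(x,0)$ is continuous in the discount factor. To see this, note that the plans from $x$ form a compact set under pointwise convergence on the countable tree of histories. Welfare, being a sum of negative terms, is jointly upper semi-continuous in the plan and the discount factor. At any optimal plan it is continuous in the discount factor, because consumption is bounded away from zero as in [2]. Limits of optima are therefore optimal, and uniqueness gives the assertion.

The two inequalities thus persist for all discount factors $\beta_1$ in an open interval $I$ containing $\beta$. Since $S$ is increasing, the outputs from $W_1$ and $W_2$ remain at most $W_1$ and at least $W_2$ respectively for as long as no slump occurs.

Now change the probability of passing from a normal state into a slump at date $t$ to $\varepsilon2^{-t}$. Let $R_t$ be the density of the new law with respect to the old on $\mathcal A_t$, and put
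$$d_t=[(1-\varepsilon)^tR_t]^{1/(\gamma-1)},\qquad\tilde A_t=A(Z_t)\,d_t/d_{t-1}^\alpha .$$
The process $(d_t)$ starts at one and is non-increasing, so $(\tilde A_t)$ is bounded above. Multiplication by $d_t$ maps the plans of the old economy one-to-one onto those of the economy with productivity $\tilde A_t$. Because $R_td_t^{1-\gamma}=(1-\varepsilon)^{-t}$, welfare under the new law with discount factor $(1-\varepsilon)\beta_1$ equals welfare under the old law with discount factor $\beta_1$. Optima therefore correspond, and ratios of outputs are unchanged.

Under the new law, with probability at least $1-\varepsilon$, no slump ever occurs. On that event, for every discount factor in the interval $(1-\varepsilon)I$, the ratio of the two optimal outputs is at least $W_2/W_1>1$ at all dates.
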